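# How much entropy does the empirical process of survey sampling need?

Claude

*Autonomous unpublished manuscript*

**Quanta entropia richiede il processo empirico nel campionamento?**

**Abstract** Under designs of nearly maximal entropy, the Hájek empirical process tends to a Brownian bridge for almost every population. We ask for the least entropy that allows this. For nested populations from a non-degenerate i.i.d. superpopulation, a limiting sampling fraction in $(0,1)$, and inclusion probabilities proportional to size and bounded away from 0 and 1, the answer is asymptotic to $\log\log\log N$. With a smaller leading constant, no estimator attains the root-$n$ rate. With entropy at most $\log\log\log N+x$, the best almost sure upper limit of the relative mean square error of a proportion, over all fixed size designs and all estimators, is the root $v\ge1$ of $v-1-\log v=2e^{-x}$. The same function gives a sharp finite-sample minimax bound around a normal superpopulation.

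**Abstract** *Si cerca la minima entropia del disegno compatibile con la convergenza del processo empirico di Hájek a un ponte browniano, per quasi ogni popolazione. Per popolazioni annidate generate da un modello i.i.d. non degenere, frazione di campionamento con limite in $(0,1)$ e probabilità di inclusione proporzionali all'ampiezza e lontane da 0 e da 1, essa è asintotica a $\log\log\log N$.*

**Key words:** Design entropy, Hájek estimator, iterated logarithm, minimax strategies

## 1 Introductory remarks

High entropy is the usual route to design-based limit theorems. Hájek [12] proved asymptotic normality under rejective sampling, and Berger [2] extended it to nearby designs. Conti [7] gives the functional version: if the design approaches the rejective one in Hellinger distance, the Hájek empirical process tends to a Brownian bridge for almost every realization of an i.i.d. superpopulation. Further functional theorems are in [3], [4] and [14]; the last is corrected in [13]. Chen [5] shows that inclusion probabilities of the first two orders do not determine the limit law.

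This literature offers sufficient conditions and particular counterexamples. Although entropy is recommended for both normality and robustness [17], we know of no result saying how much of it is *necessary*. Likewise, the minimax arguments for randomization in [6], [16] place no limit on the amount of randomization.

Our goal is to find the least entropy compatible with the conclusion of [7]. The designs considered there have entropy of order $N$. Under assumptions A1–A3 below, the threshold is $\log\log\log N$, and the lower bound holds for every estimator. Informally, a design of entropy $H$ withstands departures from the model of about $e^H$ units of Kullback–Leibler divergence, while an i.i.d. sequence produces departures of $\log\log N$ units infinitely often.

That few samples can give a normal limit for most populations is related to the theory of typical projections [10]. The contribution here is the almost sure threshold, its validity for all estimators, and the exact constants.

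## 2 Basic notions and symbols

A design $P=P_N$ gives probability $p(s)$ to each sample $s\subset\mathcal U_N=\{1,\dots,N\}$. Its entropy is $H(P)=-\sum_sp(s)\log p(s)$. The symbols $Pr_P,E_P$ refer to the design, with the population held fixed, and $\mathbb P,\mathbb E$ to the superpopulation. We write $L_N=\log\log N$, $K(\cdot|\cdot)$ for the Kullback–Leibler divergence, $1_s$ for the indicator vector of $s$, and $\zeta$ for a standard normal variable.

- **A1.** The values $y_1,y_2,\dots$ are one realization of an i.i.d. sequence $Y_1,Y_2,\dots$ with d.f. $F$. The population $\mathcal U_N$ carries the first $N$ of them.
- **A2.** The design does not depend on the $y_i$s and has fixed size $n$, with $n/N\to f\in(0,1)$.
- **A3.** The inclusion probabilities are $\pi_i=\pi_{i,N}=\tau_Nx_i$, for a fixed positive sequence $(x_i)$. For some $a>0$ and all large $N$ they lie in $[a,1-a]$, and $N^{-1}\sum_i1/\pi_i\to A$.

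Let $F_N$ be the population d.f., and put
$$\hat F_H(y)=\frac{\sum_{i\in s}\pi_i^{-1}I(y_i\le y)}{\sum_{i\in s}\pi_i^{-1}},\qquad W_N^H=\sqrt n\,(\hat F_H-F_N).$$
Let $\gamma_F$ be the law of $\sqrt{f(A-1)}\,B(F(\cdot))$, with $B$ a Brownian bridge. The conclusion of [7, Proposition 1] is the following property.

**(D)** *With $\mathbb P$-probability 1, the design law of $W_N^H$ converges weakly to $\gamma_F$ in $l^\infty[-\infty,+\infty]$.*

For $u\ge1$ let $\phi(u)=(u-1-\log u)/2$, and let $v:[0,\infty)\to[1,\infty)$ be its inverse. Then $v(\lambda)\sim2\lambda$ as $\lambda\to\infty$, and
$$\frac{(u-1)^2}{4u}\le\phi(u)\le\frac{(u-1)^2}{4}.\tag1$$
The upper bound gives $\phi\phi''\le(\phi')^2$. Hence $\log\phi$ is concave and $x\mapsto v(e^x)$ is convex. By Jensen's inequality, for positive $\lambda(s)$,
$$\sum_sp(s)\,v(\lambda(s))\ge v\Big(\exp\sum_sp(s)\log\lambda(s)\Big).\tag2$$

Besides textbook tools, we use two published results.

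*Mean central limit theorem* [11]. A sum of $m$ i.i.d. variables $X_i$ with mean 0 and variance 1 can be coupled with a $\mathcal N(0,m)$ variable at $L^1$ distance at most $\mathbb E|X_1|^3$.

*Sanov's theorem* [9, Section 6.2]. On a Polish space, the empirical law of $M$ independent variables with law $\gamma$ satisfies the large deviation principle in the weak topology, with speed $M$ and rate $K(\cdot|\gamma)$. The level sets of the rate are compact.

## 3 Main results

**Proposition 1.** *Assume A1 with $F$ non-degenerate, and prescribe sample sizes and inclusion probabilities as in A2, A3. Let*
$$h_N/\log\log\log N\to c\in(0,\infty].$$
*Designs with these inclusion probabilities, with $H(P_N)\le h_N$ for large $N$, and with property (D) exist if and only if $c\ge1$.*

Necessity does not depend on the estimator or on A3. Let $g(Y_1)$ have a finite third absolute moment and variance $\sigma^2>0$, and let $\theta_N=N^{-1}\sum_ig(y_i)$. An *estimator* $T_N$ is any measurable function of $s$ and $(y_i)_{i\in s}$. It may depend on $F$. Its error, on the scale of simple random sampling, is
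$$Z_N(s)=\frac{\sqrt n\,(T_N-\theta_N)}{\sigma\sqrt{1-f}}.$$

**Proposition 2.** *Under A1, A2, the following hold with $\mathbb P$-probability 1, for any sequence of designs and estimators.*

*(i) If $\limsup H(P_N)/\log L_N\le c<1$, then $\limsup_NPr_P(|Z_N|>z)\ge1-c$ for every $z>0$.*

*(ii) If $\liminf L_Ne^{-H(P_N)}\ge\rho$, with $0\le\rho<\infty$, then $\limsup_NE_P[Z_N^2]\ge v(\rho)$.*

Both bounds are sharp. For (i) this is shown in the proof of Proposition 1. For (ii) it is part of the next result, which also gives a law of the iterated logarithm for the whole design distribution.

**Proposition 3.** *Assume A1, prescribe sample sizes as in A2, and let $L_Ne^{-h_N}\to\rho\in[0,\infty)$. The designs below do not depend on $F$, and satisfy $H(P_N)\le h_N$ for large $N$.*

*(i) For any inclusion probabilities as in A3, there are designs having exactly these probabilities such that, with $\mathbb P$-probability 1, the design laws of $W_N^H$ are relatively compact and their set of limit points is*
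$$\mathcal K_\rho=\{\mu:K(\mu|\gamma_F)\le\rho\}.$$
*In particular (D) holds when $\rho=0$.*

*(ii) There are designs, with asymptotically equal inclusion probabilities, such that whenever $0<F(y)<1$ the sample proportion, as an estimator of $F_N(y)$, satisfies $\limsup_NE_P[Z_N^2]=v(\rho)$ with $\mathbb P$-probability 1.*

The function $v$ also has a non-asymptotic meaning. Fix $\sigma,L>0$. Let $\mathcal Q_L$ be the set of laws $Q$ of $(Y_1,\dots,Y_N)$ such that $K(Q|\mathcal N(\mu,\sigma^2)^{\otimes N})\le L$ for some real $\mu$.

**Proposition 4.** *For every design of fixed size $0<n<N$ and every estimator $T$ of the population mean $\bar Y$,*
$$\sup_{Q\in\mathcal Q_L}E_QE_P[(T-\bar Y)^2]\ge\sigma^2\Big(\frac1n-\frac1N\Big)\,v\big(Le^{-H(P)}\big).$$
*Equality holds for the sample mean if $P$ is uniform on $M$ samples, any two of which share $n^2/N$ units.*

## 4 Lower bounds for arbitrary estimators

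We first build an unfavourable normal law. Let $J$ be a set of $m$ units, $s_1,\dots,s_r\subset J$, $u_0\ge1$ and $u_1\ge\dots\ge u_r\ge1$. Apply the Gram–Schmidt procedure to $1_J,1_{s_1},\dots,1_{s_r}$, in this order. This gives $e_0,e_1,\dots,e_r$, where $e_j=0$ if the corresponding vector depends on the preceding ones. Put
$$\Gamma=\mathrm{Id}+\sum_{j=0}^r(u_j-1)e_je_j^T.\tag3$$

**Lemma 1.** *Let $X\sim\mathcal N(0,\Gamma)$ and let $s\subset J$ have $\alpha m$ units, $0<\alpha<1$. Put $u=u_j$ if $s=s_j$, and $u=1$ otherwise. The conditional variance of $\langle e_0,X\rangle$ given $(X_i)_{i\in s}$ is at least*
$$\Big(\frac1{u_0}+\frac{\alpha}{(1-\alpha)u}\Big)^{-1}.$$

*Proof.* That variance is $V=\langle e_0-b,\Gamma(e_0-b)\rangle$ for some $b$ supported on $s$. Let $z=m^{-1/2}1_{J\setminus s}$. Then $\langle e_0-b,z\rangle=1-\alpha$, so the Cauchy–Schwarz inequality gives $(1-\alpha)^2\le V\langle z,\Gamma^{-1}z\rangle$.

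Write $z=(1-\alpha)e_0+w$, with $w\perp e_0$ and $|w|^2=\alpha(1-\alpha)$. If $s=s_j$, then $w$ lies in the span of $e_1,\dots,e_j$, where the eigenvalues of $\Gamma$ are at least $u_j$. In all cases, therefore,
$$\langle z,\Gamma^{-1}z\rangle\le(1-\alpha)^2/u_0+\alpha(1-\alpha)/u.\qquad\square$$

*Proof of Proposition 4.* Take $\sigma=1$ and $J=\mathcal U_N$. List the support of $P$ by decreasing probability and put $u_j=v(Lp(s_j))$. When $u_0=1$, each law $\mathcal N(\mu1_J,\Gamma)$ belongs to $\mathcal Q_L$, since its divergence from $\mathcal N(\mu1_J,\mathrm{Id})$ is at most $\sum_j\phi(u_j)=L$. Mixing these laws over a centred normal $\mu$ gives $\mathcal N(0,\Gamma)$ with any desired $u_0$.

Since $\bar Y=N^{-1/2}\langle e_0,Y\rangle$, Lemma 1 with $u_0\to\infty$ bounds the supremum below by $(1/n-1/N)\sum_jp(s_j)u_j$. Now apply (2).

For equality, the vectors $1_{s_j}/n-1_J/N$ are orthogonal. Under $\mathcal N(\mu,1)^{\otimes N}$, the standardized errors $\zeta_1,\dots,\zeta_M$ of the $M$ sample means are thus independent standard normal. With $u=v(L/M)$, the variational inequality for the divergence gives
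$$\tfrac12(1-1/u)\,E_Q\sum_j\zeta_j^2\le L+\tfrac M2\log u=\tfrac M2(u-1).$$
Hence $M^{-1}E_Q\sum_j\zeta_j^2\le u$. $\square$

The next lemma shows that an i.i.d. population imitates this unfavourable law infinitely often.

**Lemma 2.** *In the setting of Proposition 2, fix $\kappa\in(0,1)$ and put*
$$u_N(s)=v\big(\min\{\kappa L_Np(s),\sqrt{L_N}\}\big).$$
*Let $\omega_N$ be non-random probability distributions on the support of $P_N$. Let $\ell:\mathbb R\to[0,1]$ be Lipschitz, even, and non-decreasing on $[0,\infty)$. Then*
$$R_N=\sum_s\omega_N(s)\,\ell\big(Z_N(s)/\sqrt{u_N(s)}\big)$$
*satisfies $\limsup_NR_N\ge E\ell(\zeta)$ with $\mathbb P$-probability 1.*

*Proof.* We work along $N=k!$ and write $L=L_N$.

*Step 1: cells.* Let $s_1,\dots,s_r$ be the samples with $p(s)\ge L^{-2}$, listed by decreasing probability. Since $r\le L^2$, they divide the units $(k-1)!<i\le N$ into at most $2^r=N^{o(1)}$ cells. Let $J$ be the union of the cells with at least $\sqrt N$ units. Its size $m$ satisfies $m/N\to1$.

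Condition on all $Y_i$ with $i\notin J$. The estimates below are uniform in these values and in $s$. Let $X=(X_i)_{i\in J}$ consist of the standardized variables $g(Y_i)$. Then
$$Z_N(s)=\beta\,(T'_s-\langle e_0,X\rangle),\qquad\beta^2=\frac{nm}{N^2(1-f)}\to\frac f{1-f},$$
where $T_s'$ is a function of $(Y_i)_{i\in s\cap J}$.

*Step 2: a bounded weight.* Form (3) from the sets $s_j\cap J$, with $u_j=u_N(s_j)$ and $u_0=L^{3/4}$. Note that $u_N(s)=O(\sqrt L)=o(u_0)$. The log-density of $Q=\mathcal N(0,\Gamma)$ with respect to $\mathcal N(0,\mathrm{Id})$ is
$$\Lambda(\xi)=\tfrac12\sum_{j:e_j\ne0}\{(1-1/u_j)\langle e_j,\xi\rangle^2-\log u_j\}.$$
Under $Q$, its mean is at most $\sum_j\phi(u_j)\le\kappa L+L^{3/4}$. By (1), its variance is at most
$$\tfrac12\sum_j(u_j-1)^2\le2u_0\sum_j\phi(u_j)=O(L^{7/4}).$$
Thus $Q(\Lambda>\kappa'L)\to0$ for a fixed $\kappa'\in(\kappa,1)$.

Put $\psi=\min(e^\Lambda,e^{\kappa'L})$. We have $e^{\kappa'L}\le\log N$ and $|\nabla\Lambda|^2\le2\Lambda+(r+1)\log u_0$. So both $\psi$ and its Lipschitz constant are at most $N^{o(1)}$.

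*Step 3: one sample at a time.* We claim that
$$\mathbb E\psi(X)\le1+o(1),\qquad\mathbb E\big[\psi(X)\,\ell\big(Z_N(s)/\sqrt{u_N(s)}\big)\big]\ge E\ell(\zeta)-o(1).\tag4$$
For real $t$, let $\Psi_t(\xi)=\psi(\xi)\,\ell\big(\beta(t-\langle e_0,\xi\rangle)/\sqrt{u_N(s)}\big)$. Observed and unobserved units are independent, so the second expectation in (4) is at least
$$\mathcal B(X)=\mathbb E\,\inf_t\,\mathbb E\big[\Psi_t(X)\mid(X_i)_{i\in s\cap J}\big].$$

The sample $s$ splits the cells of $J$ into at most $2^{r+1}$ pieces. Each $e_j$ is constant on cells, so $\psi$ and $\Psi_t$ depend only on the cell totals. A change $d$ in one total can be spread evenly over its cell, which moves $\xi$ by at most $|d|N^{-1/4}$. Hence $\psi$ and $\Psi_t$ are $N^{-1/4+o(1)}$-Lipschitz in each piece total, uniformly in $t$.

Let $X^*\sim\mathcal N(0,\mathrm{Id})$. Couple its piece totals with those of $X$, independently over pieces, by the mean central limit theorem. Then $|\mathcal B(X)-\mathcal B(X^*)|$ and $|\mathbb E\psi(X)-E\psi(X^*)|$ are at most $2^{r+1}N^{-1/4+o(1)}=o(1)$. Since $E\psi(X^*)\le1$, the first claim follows.

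Next, $\psi=e^\Lambda$ on $\{\Lambda\le\kappa'L\}$ and $0\le\ell\le1$. So $\mathcal B(X^*)$ is at least the Bayes risk under $Q$, with loss $\ell$, for predicting $\beta\langle e_0,\xi\rangle/\sqrt{u_N(s)}$ from $(\xi_i)_{i\in s\cap J}$, minus $Q(\Lambda>\kappa'L)$.

Apply Lemma 1, with $\alpha=|s\cap J|/m\to f$. If $s$ is not among the $s_j$s, then $u_N(s)\le v(1/L)\to1$. In either case the quantity to be predicted is conditionally normal with variance at least $1-o(1)$. Its best predictor is the conditional mean, because $\ell$ is even and monotone. The Bayes risk is therefore at least $E\ell(\zeta)-o(1)$, which proves (4).

*Step 4: infinitely many populations.* Let $\bar\ell=E\ell(\zeta)$, which we may assume positive, and let $0<\delta<\bar\ell$. Averaging (4) over $\omega_N$ gives
$$\bar\ell-o(1)\le\mathbb E[\psi(X)R_N]\le(\bar\ell-\delta)(1+o(1))+e^{\kappa'L}\,\mathbb P(R_N>\bar\ell-\delta).$$
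By uniformity in the conditioning values, for large $k$,
$$\mathbb P\big(R_{k!}>\bar\ell-\delta\mid Y_1,\dots,Y_{(k-1)!}\big)\ge\tfrac\delta2(k\log k)^{-\kappa'}.$$
These bounds have a divergent sum. Lévy's conditional Borel–Cantelli lemma completes the proof. $\square$

*Proof of Proposition 2.* (i) Fix $0<\eta<1-c$ and let $\mathcal S_N=\{s:p(s)\ge L_N^{\eta-1}\}$. Markov's inequality for $-\log p(s)$ gives
$$Pr_P(\mathcal S_N)\ge1-c/(1-\eta)-o(1).$$
On $\mathcal S_N$, $u_N(s)\to\infty$ uniformly. Apply Lemma 2 with $\omega_N=Pr_P(\cdot|\mathcal S_N)$, and with $\ell$ equal to 0 on $[-\eta,\eta]$ and to 1 outside $[-2\eta,2\eta]$. For every $z$ and large $N$, $Pr_P(|Z_N|>z)\ge Pr_P(\mathcal S_N)R_N$. Let $\eta\downarrow0$ along a sequence.

(ii) Put $\bar u_N=\sum_sp(s)u_N(s)$. If the samples with $\kappa L_Np(s)>\sqrt{L_N}$ have total probability at least $L_N^{-1/4}$, then $\bar u_N\ge L_N^{-1/4}v(\sqrt{L_N})\ge2L_N^{1/4}$. Otherwise
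$$\sum_sp(s)\log\min\{\kappa L_Np(s),\sqrt{L_N}\}\ge\log(\kappa L_N)-H(P_N)-L_N^{-1/4}\log L_N.$$
By (2), it follows that $\liminf\bar u_N\ge v(\kappa\rho)$.

Apply Lemma 2 with $\omega_N(s)=p(s)u_N(s)/\bar u_N$ and $\ell(t)=\min(t^2/z,1)$. Since $E_P[Z_N^2]\ge z\bar u_NR_N$,
$$\limsup_NE_P[Z_N^2]\ge v(\kappa\rho)\,E\min(\zeta^2,z).$$
Let $z\uparrow\infty$ and $\kappa\uparrow1$ along sequences. $\square$

## 5 Designs of least entropy

Prescribed inclusion probabilities cost only a bounded amount of entropy. The argument combines systematic sampling with a dyadic expansion in the spirit of [15].

**Lemma 3.** *Let $q$ be a positive integer, and let $\pi\in[2/q,1-2/q]^N$ have integer sum $n$. Some design of fixed size $n$ has inclusion probabilities $\pi$ and entropy at most $\log(4q)$.*

*Proof.* Start from $d_0=0$. Suppose $d_{l-1}$ has sum zero and entries of modulus at most $1/q$. Then $\pi+2d_{l-1}$ lies in $[0,1]^N$ and has sum $n$. Round its entries up or down to multiples of $1/q$, preserving the sum. Call the result $\pi^{(l)}$ and put $d_l=\pi+2d_{l-1}-\pi^{(l)}$. By telescoping, $\sum_{l\ge1}2^{-l}\pi^{(l)}=\pi$.

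List each unit $i$ consecutively $q\pi_i^{(l)}$ times, and take every $q$th entry from a uniform start. This design has size $n$, inclusion probabilities $\pi^{(l)}$ and entropy at most $\log q$. Mix these designs with the weights $2^{-l}$, whose entropy is $\log4$. $\square$

For $Y_i$ uniform on $[0,1]$ and a fixed vector $b$, define
$$G[b](t)=\sum_ib_i\{I(Y_i\le t)-t\},\qquad\Phi(b)=\max_l\big\|G[(b_1,\dots,b_l,0,\dots,0)]\big\|_\infty.$$

**Lemma 4.** *For $z>0$, $\mathbb P(\Phi(b)>(8+z)|b|)\le e^{-2z^2}$.*

*Proof.* Symmetrize, order the units by $Y_i$, and apply Doob's inequality. This gives $\mathbb E\|G[b]\|_\infty^2\le16|b|^2$. Doob's inequality in $l$ then gives $\mathbb E\Phi(b)\le8|b|$. Changing $Y_i$ changes $\Phi(b)$ by at most $|b_i|$, so the bounded differences inequality applies. $\square$

*Proof of Proposition 3.* It suffices to treat the uniform $F$, for which we write $\gamma=\gamma_F$. The quantile transformation gives the general case through the continuous map $w\mapsto w\circ F$. This map sends the divergence ball around $\gamma$ onto the one around $\gamma_F$: divergence cannot increase, and a density with respect to $\gamma_F$ lifts by composition.

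The plan is to use almost the same short list of samples for many values of $N$.

*Step 1: classes of populations.* Block $k$ consists of the integers $2^{k-1}<N\le2^k$. Let $M=M_k$ be the integer part of the minimum of $\sqrt k$ and the numbers $e^{h_N}$ in the block. Then $M_k\to\infty$ and $(\log k)/M_k\to\rho$. Consequently
$$\sum_kM_k^Ce^{-(\rho+\delta)M_k}<\infty\qquad\text{for all }C,\delta>0.\tag5$$

Normalize $x_1=1$, so that $\tau_N\in(0,1)$ and $a\le x_i\le1/a$. Divide block $k$ into at most $M^8$ classes, according to the values of $\lceil M^4N/2^k\rceil$ and $\lceil M^4\tau_N\rceil$. For one class, let $N_*$ and $N^*$ be its least and greatest members. Let $n^*,\pi_i^*$ refer to $N^*$, and put $\Delta=N^*M^{-4}$. Throughout the class,
$$N^*-N=O(\Delta),\qquad n-n^*=O(\Delta),\qquad|\pi_{i,N}-\pi_i^*|\le M^{-4}/a.$$

*Step 2: the list of samples.* Independently for each class, draw $M$ independent Poisson samples $s_1,\dots,s_M$ from $\mathcal U_{N^*}$ with probabilities $\pi_i^*$. Call unit $i$ *irregular* if the fraction of these samples containing it differs from $\pi_i^*$ by more than $M^{-1/4}$. This has probability at most $2e^{-2\sqrt M}$, independently over units.

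Almost surely, the following hold in every class of every sufficiently late block.

- (a) At most $\Delta$ units are irregular.
- (b) Each $|s_j\cap s_l|$, including $j=l$, is within $\Delta$ of its mean.
- (c) For each $j$, the number of units of $s_j$ congruent to $j$ modulo $M$ is within $\Delta$ of its mean.

Indeed, by Hoeffding's inequality each of these $O(M^{10})$ conditions in a block fails with probability at most $2\exp(-N^*M^{-8}/2)$, and $M\le\sqrt k$.

Put each irregular unit $i$ into the first $\lfloor M\pi_i^*\rfloor$ samples and no others, obtaining $s_j'$. For $N$ in the class, remove from $s_j'$ the units beyond $N$. Then bring its size to $n$ by deleting, or adding, the smallest eligible units congruent to $j$ modulo $M$. Only $O(\Delta)$ units are needed, and by (c) at least $aN^*/M-O(\Delta)$ of each kind are available. Call the result $s_{j,N}$.

Let $P_N^0$ select $s_{j,N}$ with $j$ uniform. The size adjustment affects each unit in at most one sample. So the inclusion probabilities $\pi_i^0$ of $P_N^0$ satisfy $|\pi_i^0-\pi_i|\le2M^{-1/4}$ for large $k$.

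Put $\varepsilon=4M^{-1/4}/a$. The vector $\{\pi-(1-\varepsilon)\pi^0\}/\varepsilon$ has sum $n$ and entries in $[a/2,1-a/2]$. Lemma 3 realizes it by a design $P_N'$ of bounded entropy. Then
$$P_N=(1-\varepsilon)P_N^0+\varepsilon P_N'$$
has fixed size $n$ and exactly the prescribed inclusion probabilities. For large $k$,
$$H(P_N)\le(1-\varepsilon)\log M+O(\varepsilon)+\varepsilon\log(e/\varepsilon)\le\log M\le h_N.$$

*Step 3: the modifications are negligible.* Let $b_s$ have entries $1_s(i)/x_i$. The Hájek process computed from a nonempty $s$ is
$$W_{N,s}=\sqrt n\,\Big\{\frac{G[b_s]}{\sum_{i\in s}1/x_i}-\frac{G[1_{\mathcal U_N}]}N\Big\}.\tag6$$
Set $W_{N,\emptyset}=0$. Fix lists satisfying (a)–(c), and let $E=\{N_*+1,\dots,N^*\}$. Apply Lemma 4, with $z=M$, to the following $O(M)$ vectors in each class:

- $b_{s_j}$ and $1_{\mathcal U_{N^*}}$, of norm $O(\sqrt{N^*})$;
- $b_{s_j'}-b_{s_j}$, $b_{s_j'\cap E}$ and $1_E$, of norm $O(\sqrt\Delta)$;
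- $b_S$, where $S$ consists of the first $O(\Delta)$ candidates for deletion from $s_j'$, or for addition to it, again of norm $O(\sqrt\Delta)$.

By (5), almost surely $\Phi(b)\le2M|b|$ for all these vectors in all late blocks. The two numerators in (6) are thus $O(M\sqrt N)$. On passing from $(N^*,s_j)$ to $(N,s_{j,N})$ they change by $O(M\sqrt\Delta)=O(\sqrt N/M)$. The denominators and $n$ are of exact order $N$ and change by $O(\Delta)$. Hence, $\mathbb P$-almost surely and uniformly in the block,
$$\max_j\|W_{N,s_{j,N}}-W_{N^*,s_j}\|_\infty=O(1/M).\tag7$$

*Step 4: one Poisson sample.* Under Poisson sampling with probabilities $\pi_i$, put $\hat N=\sum_{i\in s}1/\pi_i$ and
$$V(t)=N^{-1/2}\sum_i\{1_s(i)/\pi_i-1\}I(y_i\le t).$$
Then $W_{N,s}=(\sqrt{nN}/\hat N)\{V-F_NV(1)\}$, and $\hat N/N\to1$ in probability.

Given the $y_i$s, $V$ is a partial sum process of independent centred terms of size $O(N^{-1/2})$. For almost every population, its variance function tends uniformly to $(A-1)t$, and $F_N(t)\to t$ uniformly. This follows from Hoeffding's inequality at rational $t$ and monotonicity. By the invariance principle for independent summands, the law of $W_{N,s}$ tends to $\gamma$ in the Skorokhod space $D[0,1]$.

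*Step 5: proof of (i).* Fix such a population and regard the lists as random. For each class, let $\nu$ be the empirical law of the i.i.d. processes $W_{N^*,s_1},\dots,W_{N^*,s_M}$. We transfer Sanov's theorem to $\nu$, as in the comparison principle of [1].

Given $\delta>0$, Step 4 lets us couple these processes with independent variables of law $\gamma$, so that each pair is more than $\delta$ apart with probability at most $\epsilon_k\to0$. The Prokhorov distance between the two empirical laws then exceeds $\delta$ with probability at most $2^M\epsilon_k^{\delta M}$. This is negligible on every exponential scale in $M$. So $\nu$ obeys Sanov's upper and lower bounds, uniformly over the classes of a block.

Outside any open neighbourhood of $\mathcal K_\rho$, the infimum of $K(\cdot|\gamma)$ exceeds $\rho$, because the level sets are compact. By (5) and the Borel–Cantelli lemma, the distance from $\nu$ to $\mathcal K_\rho$ tends to zero almost surely, uniformly over classes.

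If $K(\mu|\gamma)<\rho$, then $\nu$ falls in a given neighbourhood of $\mu$ with probability at least $e^{-(\rho-\delta)M_k}\ge1/k$, for some $\delta>0$ and large $k$. The blocks are independent, so this happens infinitely often. For $\rho>0$, such measures $\mu$ contain a countable dense subset of $\mathcal K_\rho$, by convexity and separability. For every $\rho\ge0$, therefore, the laws $\nu$ are almost surely relatively compact with limit set $\mathcal K_\rho$.

By Fubini's theorem, we can fix lists that satisfy (a)–(c) and for which this holds for almost every population. By (7) and $\varepsilon\to0$, the design laws under $P_N$ have the same limit behaviour. Every member of $\mathcal K_\rho$ is carried by continuous paths, so convergence also holds for the sup-norm.

*Step 6: proof of (ii).* Take $x_i\equiv1$, fix lists satisfying (a)–(c), and use $P_N^0$. Its entropy is at most $\log M\le h_N$, and (6) is now the rescaled error of the sample d.f.

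Fix $t\in(0,1)$ and let $X_i$ be the standardized variables $I(Y_i\le t)$. Then
$$W_{N^*,s_j}(t)=\sigma\langle w_j,X\rangle,\qquad w_j=\sqrt{n^*}\,\big(1_{s_j}/|s_j|-1_{\mathcal U_{N^*}}/N^*\big).$$
By (b), the Gram matrix of the $w_j$s has diagonal entries $1-f+o(1)$ and other entries $O(M^{-4})$. Its largest eigenvalue is thus $1-f+o(1)$.

The $w_j$s have entries $O(2^{-k/2})$ and are constant on each of at most $2^{\sqrt k}$ cells. Coupling the cell totals as before places $(\langle w_j,X\rangle)_j$ within expected Euclidean distance $O(k2^{\sqrt k-k/2})$ of a centred normal vector with the same covariance. This error is summable over all classes and blocks. Moreover, for $u>v(\rho)$,
$$Pr(\chi^2_M>Mu)\le e^{-M\phi(u)},\qquad\phi(u)>\rho.$$
Markov's inequality, (5), the Borel–Cantelli lemma and (7) give $\limsup_NE_P[Z_N^2]\le v(\rho)$ almost surely. Proposition 2(ii) gives equality. $\square$

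*Proof of Proposition 1.* Let $c<1$ and choose $y$ with $0<F(y)<1$. By Proposition 2(i) with $T_N=\hat F_H(y)$, the design laws of $W_N^H(y)$ are almost surely not tight. So (D) fails.

Conversely, Proposition 3(i) with $h_N'=\log L_N+\sqrt{\log L_N}$ gives designs satisfying (D). Lemma 3 gives designs with the same inclusion probabilities and entropy at most a constant $C$. Mix the two, giving the first the weight
$$\min\{1,(h_N-C-\log2)/h_N'\}.$$
For large $N$ the mixture has entropy at most $h_N$, and the weight tends to $\min(c,1)$. If $c\ge1$, (D) follows.

If $c<1$, the same mixture satisfies $\lim_{z\to\infty}\limsup_NPr_P(|Z_N|>z)\le1-c$ almost surely. Thus Proposition 2(i) is sharp. $\square$

## 6 Two examples

Let $F$ be continuous and let $k_\alpha$ be the $(1-\alpha)$-quantile of $\|B\|_\infty$. Consider the confidence band
$$\hat F_H\pm k_\alpha\sqrt{f(A-1)/n}$$
for $F_N$, under the designs of Proposition 3(i). The boundary of the coverage event is null for every $\mu\in\mathcal K_\rho$. Also, the least divergence compatible with a given coverage is attained by a density constant on that event and on its complement. Hence, almost surely, the limit points of the design coverage are exactly the numbers $\beta\in[0,1]$ with
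$$\beta\log\frac{\beta}{1-\alpha}+(1-\beta)\log\frac{1-\beta}{\alpha}\le\rho.$$
For $h_N=\log\log\log N$ we have $\rho=1$, and a nominal 95% band has lower limiting coverage of about 44% under these designs. Adding to $h_N$ any sequence tending to infinity restores 95%. With entropy at most $\log\log\log N$, Proposition 2(ii) shows that no strategy keeps the upper limit of the mean square error below $v(1)\approx4.5$ times that of simple random sampling.

The triple logarithm is tied to almost sure convergence along the nested populations of A1. Proposition 4, instead, applies to a single population. If a Hadamard matrix of order $N\ge4$ exists, any $M$ non-constant rows of its normalized form define half samples with pairwise intersections $N/4$. With the sample mean, they are minimax over $\mathcal Q_L$ among all strategies of size $N/2$ and entropy at most $\log M$. For $L=5$, their worst risk is about 8.1 times the model value when $M=2$, and 1.15 times when $M=1000$. Whatever $N$ is, keeping the increase within 10% requires $e^{H(P)}\ge L/\phi(1.1)\approx426\,L$.

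The high-entropy theory against which these results are set is developed further in [8].

## References

1. Baxter, J. R., Jain, N. C.: A comparison principle for large deviations. *Proceedings of the American Mathematical Society*, **103**, 1235–1240 (1988)
2. Berger, Y. G.: Rate of convergence to normal distribution for the Horvitz-Thompson estimator. *Journal of Statistical Planning and Inference*, **67**, 209–226 (1998)
3. Bertail, P., Chautru, E., Clémençon, S.: Empirical processes in survey sampling with (conditional) Poisson designs. *Scandinavian Journal of Statistics*, **44**, 97–111 (2017)
4. Boistard, H., Lopuhaä, H. P., Ruiz-Gazen, A.: Functional central limit theorems for single-stage sampling designs. *The Annals of Statistics*, **45**, 1728–1758 (2017)
5. Chen, J.: Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168 (2026)
6. Cheng, C.-S., Li, K.-C.: A minimax approach to sample surveys. *The Annals of Statistics*, **11**, 552–563 (1983)
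7. Conti, P. L.: Weak convergence and empirical processes in survey sampling. Sapienza Università di Roma
8. Conti, P. L.: On the estimation of the distribution function of a finite population under high entropy sampling designs, with applications. *Sankhyā B*, **76**, 234–259 (2014)
9. Dembo, A., Zeitouni, O.: *Large Deviations Techniques and Applications*, 2nd edn. Springer, New York (1998)
10. Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. *The Annals of Statistics*, **12**, 793–815 (1984)
11. Goldstein, L.: Bounds on the constant in the mean central limit theorem. *The Annals of Probability*, **38**, 1672–1689 (2010)
12. Hájek, J.: Asymptotic theory of rejective sampling with varying probabilities from a finite population. *The Annals of Mathematical Statistics*, **35**, 1491–1523 (1964)
13. Han, Q.: Corrections to "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.17738 (2026)
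14. Han, Q., Wellner, J. A.: Complex sampling designs: uniform limit theorems and applications. *The Annals of Statistics*, **49**, 459–485 (2021)
15. Knuth, D. E., Yao, A. C.: The complexity of nonuniform random number generation. In: *Algorithms and Complexity* (Ed. J. F. Traub), 357–428, Academic Press, New York (1976)
16. Li, K.-C.: Minimaxity for randomized designs: some general results. *The Annals of Statistics*, **11**, 225–239 (1983)
17. Tillé, Y., Wilhelm, M.: Probability sampling designs: principles for choice of design and balancing. *Statistical Science*, **32**, 176–189 (2017)
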